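\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\gb}{\boldsymbol{g}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\rb}{\boldsymbol{r}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Db}{\boldsymbol{D}}
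\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\xh}{\widehat{\xb}}
\newcommand{\xt}{\widetilde{\xb}}

\title{A Majorize-Minimize subspace approach down to the $\ell_0$ limit:\\
convergence to a strict local minimizer from every initial point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider criteria made of a strongly convex smooth term and of an
$\ell_2-\ell_0$ penalty with scale parameter $\delta$, acting on arbitrary
affine transforms of an image. For fixed $\delta>0$, Chouzenoux, Jezierska,
Pesquet and Talbot proved, under the Kurdyka-\L{}ojasiewicz inequality, that
the Majorize-Minimize subspace algorithm converges with finite length to a
critical point. We keep their iteration and their condition on the subspaces,
and we lower $\delta$ to its target value by an explicit deterministic rule.
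For every small enough target, including zero, and for every initial point,
the iterates then have finite length and converge to a \emph{strict local
minimizer}. When the target is zero, this is a local minimizer of the
discontinuous $\ell_0$-penalized criterion. Neither the
Kurdyka-\L{}ojasiewicz inequality nor any genericity of the data is assumed.
The length and the error are bounded uniformly in the target, the rate being
$O(1/k)$ in the $\ell_0$ case and linear otherwise.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine what the Majorize-Minimize (MM)
subspace algorithm computes when the scale parameter of an $\ell_2-\ell_0$
penalty is driven to a small value, or to zero. The problem under study is
\begin{equation}\label{e:F}
\underset{\xb\in\R^N}{\mathrm{minimize}}\;\;
\Big(F_\delta(\xb)=G(\xb)+\sum_{s=1}^S
\psi_s\big(\|\Vb_s\xb-\cb_s\|/\delta\big)\Big),
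\qquad G(\xb)=\Phi(\Hb\xb-\yb)+\|\Vb_0\xb\|^2 .
\end{equation}
Here $\delta>0$, $\Hb\in\R^{Q\times N}$ is an observation operator,
$\yb\in\R^Q$ contains the data, $\Phi$ measures the misfit, and the matrix
$\Vb_0$ defines an optional quadratic penalty. The matrices
$\Vb_s\in\R^{P_s\times N}$ and the vectors $\cb_s\in\R^{P_s}$ are arbitrary,
so that discrete gradients and redundant frames are allowed. Each potential
$\psi_s$ is quadratic to first approximation at $0$ and tends to $\lambda>0$
at infinity. As $\delta$ decreases to $0$, $F_\delta$ increases to
\begin{equation}\label{e:F0}
F_0\colon\xb\mapsto G(\xb)+\lambda\operatorname{card}
\{s\mid \Vb_s\xb\neq\cb_s\}.
\end{equation}

The MM subspace algorithm \cite{CIM} minimizes, at each iteration, a quadratic
majorant of $F_\delta$ over a few search directions. The main theorem of
Chouzenoux, Jezierska, Pesquet and Talbot \cite{CJPT} concerns a fixed
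$\delta>0$. Under smoothness and coercivity conditions, it states that, if one
direction is gradient-related and $F_\delta$ satisfies the
Kurdyka-\L{}ojasiewicz (KL) inequality, then the iterates have finite length
and converge to a critical point. This point may be a saddle point, and the
constants in the proof depend on $\delta$ in an uncontrolled way. The same
article shows that global minimizers of $F_\delta$ approach those of $F_0$, but
this does not apply to the points that the algorithm produces.

Later works gave linear rates when the whole criterion is strongly convex
\cite{CP}, and extended the KL analysis to block subspaces \cite{CF} and to
Bregman majorants \cite{Adly}; see also \cite{Pasha} for limited-memory Krylov
subspaces. In the nonconvex case, these results deal with critical points of a
fixed criterion. Strict saddle points are avoided, from almost every initial
point, by gradient descent with a constant step \cite{Lee} or a stabilized line
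search \cite{MB}. These proofs rely on an iteration map which is smooth at its
fixed points, a property that subspace steps do not have in general.

Lowering $\delta$ during the computation is the principle of graduated
nonconvexity \cite{BZ}. For the smoothed $\ell_0$ method, it comes with
recovery guarantees under conditions on the measurement matrix and on the
sparsity \cite{SL0}. For general data, the classical results on smoothing
\cite{CZ} and on penalty decomposition \cite{LZ} describe cluster points.
Convergence of the whole sequence has recently been obtained for variable
smoothing methods under KL assumptions \cite{Tao,XLP}, the limit being a
stationary point. Finally, hard thresholding converges for $\ell_0$-penalized
least squares \cite{ABS,BD}, but it needs the proximity operator of the
penalty, which is not tractable for general matrices $\Vb_s$. To our knowledge,
no earlier result covers the MM subspace algorithm as $\delta\to0$, or excludes
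saddle points of \eqref{e:F} for it.

We add to the iteration of \cite{CJPT} a rule which brings $\delta$ from an
arbitrary value $\delta_0$ to a target $\delta_\infty\ge0$. For $\delta_\infty$
below a threshold which depends neither on the initial point nor on the
subspaces, our contributions are:
\begin{itemize}
\item to prove that the limit is a strict local minimizer, for all data and
all initial points;
\item to include the case $\delta_\infty=0$, that is, the $\ell_0$ criterion
itself;
\item to remove the KL assumption, and to bound the length of the sequence
uniformly in $\delta_\infty$;
\item to give a convergence rate, and to show that the zero pattern is
identified in finite time.
\end{itemize}
In exchange, we assume that $G$ is strongly convex, which \cite{CJPT} does not.
This holds for penalized least squares under the assumptions of \cite{CJPT},
and in the four applications considered there. The criterion $F_\delta$ remains
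nonconvex, and we do not claim that the limit is a global minimizer. The main
new ingredient is Proposition~\ref{p:dicho}. It shows that dividing $\delta$ by
a fixed factor raises the saddle values of $F_\delta$ faster than the value at
a point lying on a saddle, so that no descent method can keep following the
saddles.

Section~\ref{s:class} describes the landscape of $F_\delta$ for small $\delta$.
The algorithm is given in section~\ref{s:method} and analyzed in
section~\ref{s:cv}. Section~\ref{s:ex} contains examples which delimit the
result.

\section{Considered class of objective functions}\label{s:class}

We write $\rb_s(\xb)=\Vb_s\xb-\cb_s$ and
$Z(\xb)=\{s\mid\rb_s(\xb)=\zerob\}$. In this section, $c$ and $C$ denote
positive constants, which may change from line to line and depend only on $G$,
on $(\Vb_s,\cb_s,\psi_s)_{1\le s\le S}$, and on the numbers $\rho$ and $q$ fixed
in \eqref{e:rho}. ``For small $\delta$'' means for
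$\delta\in(0,\overline\delta]$, where $\overline\delta\le1$ depends on the same
quantities. It will be reduced finitely many times.

\subsection{Local minimizers of the $\ell_0$ criterion}

\begin{assumption}\label{a:G}
$\Phi$ is differentiable, $\nabla\Phi$ is $L$-Lipschitzian, and $G$ is strongly
convex with modulus $\eta>0$.
\end{assumption}

Strong convexity of $G$ holds if $\Phi$ is strongly convex and
$\operatorname{Ker}\Hb\cap\operatorname{Ker}\Vb_0=\{\zerob\}$. It also holds if
$\Phi$ is convex and $\Vb_0$ is injective.

For $I\subset\{1,\dots,S\}$, let $\Vb_I$ and $\cb_I$ be obtained by stacking
the blocks with index in $I$, and let
$\mathcal L_I=\{\xb\mid\Vb_I\xb=\cb_I\}$, with $\mathcal L_\varnothing=\R^N$.
When $\mathcal L_I\ne\varnothing$, $\Pi_I$ is the projection onto
$\mathcal L_I$ and $\xb_I$ is the minimizer of $G$ on $\mathcal L_I$. The
finite set of all the points $\xb_I$ is denoted by $\X$. The next facts are
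standard; see \cite{Nik} for the first one in the least squares setting.

\begin{lemma}\label{l:flat}
Suppose that Assumption~\ref{a:G} holds.
\begin{enumerate}
\item Every $\xh\in\X$ minimizes $G$ on $\mathcal L_{Z(\xh)}$ and is a strict
local minimizer of $F_0$.
\item There exists $\varepsilon_0>0$ such that, if
$\|\rb_s(\xb)\|\le\varepsilon_0$ for every $s\in I$, then
$\mathcal L_I\neq\varnothing$ and
$\|\xb-\Pi_I\xb\|\le C\|\Vb_I\xb-\cb_I\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\xh=\xb_I$, then $\xh\in\mathcal L_{Z(\xh)}\subset\mathcal L_I$, which
gives the first claim. For $\xb\neq\xh$ close to $\xh$, we have
$Z(\xb)\subset Z(\xh)$. If these sets are equal, then $G(\xb)>G(\xh)$.
Otherwise the penalty increases by at least $\lambda$, while $G$ is continuous.

(ii) If $\mathcal L_I=\varnothing$, then $\cb_I$ is at a positive distance from
the range of $\Vb_I$. Otherwise,
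$\xb-\Pi_I\xb=\Vb_I^\dagger(\Vb_I\xb-\cb_I)$, where $\dagger$ denotes the
pseudo-inverse. There are finitely many sets $I$.
\end{proof}

\subsection{Nonconvex regularization functions}

\begin{assumption}\label{a:psi}
There exist $\lambda>0$ and $\kappa>0$ such that, for every
$s\in\{1,\dots,S\}$:
\begin{enumerate}
\item $\psi_s$ is even and of class $C^2$, $\psi_s(0)=0$, and
$\psi_s(\sqrt{\cdot})$ is concave on $[0,+\infty)$;
\item $\psi_s(t)\to\lambda$ and $\ddot\psi_s(t)=O(t^{-4})$ as $t\to+\infty$;
\item there exists $\tau_s>0$ such that $\psi_s(\tau_s)<\lambda$ and
$(\forall t\ge\tau_s)$ $t\dot\psi_s(t)\ge\kappa(\lambda-\psi_s(t))$.
\end{enumerate}
\end{assumption}

No analyticity or semi-algebraicity is required. We fix two numbers $\rho$ and
$q$ such that
\begin{equation}\label{e:rho}
\rho>(1+1/\kappa)^{3/2},\qquad \rho^{-2/3}<q<\frac{\kappa}{1+\kappa}.
\end{equation}

\begin{example}\label{ex:psi}
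The four smooth $\ell_2-\ell_0$ potentials of \cite{CJPT} are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Potential & $\psi_s(t)/\lambda$ & $t\dot\psi_s(t)/(\lambda-\psi_s(t))$\\
\hline
Geman-McClure & $t^2/(2+t^2)$ & $2t^2/(2+t^2)$\\
Welsch & $1-\exp(-t^2/2)$ & $t^2$\\
Hyperbolic tangent & $\tanh(t^2/2)$ & $t^2(1+\tanh(t^2/2))$\\
Tukey biweight & $1-\max(1-t^2/6,0)^3$ & $t^2/(1-t^2/6)$ for $t<\sqrt6$\\
\hline
\end{tabular}
\end{center}
They all satisfy Assumption~\ref{a:psi} with $\kappa=9/5$. Since
$(14/9)^3<4$, one can take $\rho=2$.
\end{example}

Let $\omega_s(t)=\dot\psi_s(t)/t$, with $\omega_s(0)=\ddot\psi_s(0)$. By
Assumption~\ref{a:psi}, $\omega_s$ is continuous, nonnegative and nonincreasing
on $[0,+\infty)$, and $\omega_s(\tau_s)>0$. Integrating the bound on
$\ddot\psi_s$ from infinity, we get, for every $t>0$,
\begin{equation}\label{e:tails}
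|\ddot\psi_s(t)|+\omega_s(t)\le C\min(1,t^{-4}),\qquad
\psi_s(t)\le Ct^2,\qquad 0\le\lambda-\psi_s(t)\le Ct^{-2}.
\end{equation}
With a pair $(\xb,\delta)$ we associate the quantities
\[
t_s=\frac{\|\rb_s(\xb)\|}{\delta},\qquad
\fb_s=\frac{\omega_s(t_s)}{\delta^2}\,\rb_s(\xb),\qquad
T_s=t_s\dot\psi_s(t_s),\qquad T(\xb,\delta)=\sum_{s=1}^ST_s ,
\]
whose arguments are omitted when they are clear. Then
$T=-\delta\,\partial F_\delta/\partial\delta$,
$\nabla F_\delta=\nabla G+\sum_s\Vb_s^\top\fb_s$, and
\begin{equation}\label{e:force}
\|\fb_s\|\le \frac{C\delta^2}{\|\rb_s\|^{3}},\qquad
T_s=\fb_s^\top\rb_s=\|\fb_s\|\,\|\rb_s\|\le C\min(t_s^2,t_s^{-2}).
\end{equation}

\subsection{Asymptotic behavior of nearly critical points}

\begin{definition}
A point $\zb$ is \emph{$\delta$-critical} if
$\|\nabla F_\delta(\zb)\|\le\delta^2$. Such a point is called \emph{regular} if
$T(\zb,\delta)\le\delta^{3/2}$, and a \emph{barrier point} otherwise.
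\end{definition}

Let $\zb$ be $\delta$-critical, let $\mathcal L_K\neq\varnothing$, and set
$\db=\Pi_K\zb-\xb_K$. We have $\Vb_K\db=\zerob$ and
$\nabla G(\xb_K)^\top\db=0$, hence
$\eta\|\db\|^2\le\nabla G(\Pi_K\zb)^\top\db$. Since $\nabla G$ is
Lipschitzian,
\begin{equation}\label{e:tang}
\eta\|\db\|^2+\sum_{s\notin K}\fb_s^\top\Vb_s\db
\le\big(\delta^2+C\|\zb-\Pi_K\zb\|\big)\|\db\|,
\end{equation}
where $\fb_s$ is evaluated at $(\zb,\delta)$. In particular,
\begin{equation}\label{e:loc}
\|\zb-\xb_K\|\le C\Big(\delta^2+\|\zb-\Pi_K\zb\|
+\sum_{s\notin K}\|\fb_s\|\Big).
\end{equation}
Moreover, $\Vb_s(\zb-\Pi_K\zb)=\rb_s(\zb)$ for $s\in K$. Multiplying
$\nabla F_\delta(\zb)$ by $\zb-\Pi_K\zb$ thus yields
\begin{equation}\label{e:norm}
\sum_{s\in K}T_s\le C\Big(\delta^2+\|\nabla G(\zb)\|
+\sum_{s\notin K}\|\fb_s\|\Big)\|\zb-\Pi_K\zb\|.
\end{equation}

\begin{lemma}\label{l:crit}
Suppose that Assumptions~\ref{a:G} and~\ref{a:psi} hold. Let $\delta$ be small,
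let $\zb$ be $\delta$-critical, let $\xh$ be a point of $\X$ nearest to $\zb$,
and let $I=\{s\mid t_s<\tau_s\}$. Then
\[
\|\zb-\xh\|\le C\delta^{1/2},\qquad T\le C\delta^{2/3},\qquad
\Theta:=\Big(\sum_{s\in I}t_s^2\Big)^{1/2}\le C(\delta+T).
\]
In particular, $\xh$ is unique.
\end{lemma}

\begin{proof}
Lemma~\ref{l:flat}(ii) applies to each of the three sets $K$ used below.

Take first $K=\{s\mid\|\rb_s\|\le\delta^{1/2}\}$. Then
$\|\zb-\Pi_K\zb\|\le C\delta^{1/2}$, and \eqref{e:force} gives
$\|\fb_s\|\le C\delta^{1/2}$ for $s\notin K$. The first bound follows from
\eqref{e:loc}. It implies that $\|\nabla G(\zb)\|\le C$.

Take next $K=\{s\mid\|\rb_s\|\le\delta^{2/3}\}$. For $s\notin K$,
\eqref{e:force} gives $\|\fb_s\|\le C$ and $T_s\le C\delta^{2/3}$. By
\eqref{e:norm}, $\sum_{s\in K}T_s\le C\delta^{2/3}$, whence the second bound.

Take finally $K=I$. We have $\|\zb-\Pi_I\zb\|\le C\delta\Theta$,
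$T_s\ge\omega_s(\tau_s)t_s^2$ for $s\in I$, and
\begin{equation}\label{e:free}
(\forall s\notin I)\qquad \|\fb_s\|=T_s/\|\rb_s\|\le T/(\tau_s\delta).
\end{equation}
So \eqref{e:norm} gives $c\Theta^2\le C(1+T/\delta)\delta\Theta$, which is the
third bound.
\end{proof}

Consider now the finite set of levels
$\Lambda=\{G(\xb)+n\lambda\mid\xb\in\X,\ n\in\{0,\dots,S\}\}$.

\begin{proposition}\label{p:dicho}
In the setting of Lemma~\ref{l:crit}, the following hold.
\begin{enumerate}
\item If $\zb$ is regular, then $\|\zb-\xh\|\le C\delta^2$.
\item If $\zb$ is a barrier point, then there exists $a\in\Lambda$ such that
\begin{equation}\label{e:barrier}
c\,\delta\le a-F_\delta(\zb)\le C\delta^{2/3}
\qquad\text{and}\qquad
a-F_{\delta/\rho}(\zb)\ge q\,\big(a-F_\delta(\zb)\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z=Z(\xh)$. By Lemma~\ref{l:crit}, $\|\rb_s(\zb)\|\ge c$ for $s\notin Z$,
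so that
\begin{equation}\label{e:far}
(\forall s\notin Z)\qquad\|\fb_s\|+T_s\le C\delta^2 .
\end{equation}
We first show that there is a constant $c_0\in(0,1]$ such that
\begin{equation}\label{e:claim}
T\le c_0\delta\quad\Longrightarrow\quad
\|\zb-\xh\|\le C\delta^2\ \text{ and }\ T\le C\delta^2 .
\end{equation}
If $T\le c_0\delta$, then $\Theta\le C\delta$ and
$\|\zb-\Pi_I\zb\|\le C\delta^2$. By \eqref{e:loc} and \eqref{e:free},
$\|\zb-\xb_I\|\le C(\delta^2+c_0)$, with $C$ independent of $c_0$. As $\X$ is
finite, this forces $\xb_I=\xh$ when $c_0$ and $\delta$ are small. Apply
\eqref{e:tang} with $K=I$ and $\db=\Pi_I\zb-\xh$. For $s\in Z\setminus I$,
\[
\Vb_s\db=\rb_s(\zb)-\Vb_s(\zb-\Pi_I\zb),\qquad
\|\rb_s(\zb)\|\ge\tau_s\delta\ge\|\Vb_s(\zb-\Pi_I\zb)\| .
\]
Since $\fb_s$ is a nonnegative multiple of $\rb_s(\zb)$, it follows that
$\fb_s^\top\Vb_s\db\ge0$. The terms with $s\notin Z$ are controlled by
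\eqref{e:far}. Therefore $\eta\|\db\|^2\le C\delta^2\|\db\|$, and
$\|\zb-\xh\|\le C\delta^2$. Then $t_s\le C\delta$ for $s\in Z$, which gives
$T\le C\delta^2$ by \eqref{e:force} and \eqref{e:far}. This proves
\eqref{e:claim}.

For small $\delta$, $C\delta^2\le\delta^{3/2}\le c_0\delta$. Hence
\eqref{e:claim} proves (i), and shows that a barrier point satisfies
\begin{equation}\label{e:Trange}
c_0\delta<T\le C\delta^{2/3}.
\end{equation}

Let $\zb$ be a barrier point and set $\Gamma=G(\xh)-G(\zb)$. Since
$\Vb_s(\zb-\xh)=\rb_s(\zb)$ for $s\in Z$, \eqref{e:far} gives
\[
\nabla G(\zb)^\top(\xh-\zb)
=\sum_{s=1}^S\fb_s^\top\Vb_s(\zb-\xh)-\nabla F_\delta(\zb)^\top(\zb-\xh)
=T+O(\delta^2).
\]
The convexity of $G$, the Lipschitz continuity of $\nabla G$ and the bound
$\|\zb-\xh\|^2\le C\delta$ then yield
\begin{equation}\label{e:Gamma}
T-C\delta^2\le\Gamma\le T+C\delta .
\end{equation}
Together with \eqref{e:Trange}, this shows that
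$c\delta\le\Gamma\le C\delta^{2/3}$ and $T\le(1+C\delta)\Gamma$.

Set $a=G(\xh)+\lambda(S-\operatorname{card}I)\in\Lambda$. For
$\alpha\in\{1,\rho\}$,
\[
a-F_{\delta/\alpha}(\zb)=\Gamma
+\sum_{s\notin I}\big(\lambda-\psi_s(\alpha t_s)\big)
-\sum_{s\in I}\psi_s(\alpha t_s).
\]
The first sum lies in $[0,T/\kappa]$, by Assumption~\ref{a:psi}(iii) and the
monotonicity of $\psi_s$. The second one is nonnegative and, by
\eqref{e:tails}, Lemma~\ref{l:crit} and \eqref{e:Trange}, it is at most
$C\Theta^2\le CT^2\le C\delta^{2/3}\Gamma$. Thus, for both values of $\alpha$,
\[
(1-C\delta^{2/3})\,\Gamma\le a-F_{\delta/\alpha}(\zb)
\le\Big(1+\frac{1+C\delta}{\kappa}\Big)\Gamma .
\]
Since $q<\kappa/(1+\kappa)$, \eqref{e:barrier} follows for small $\delta$.
\end{proof}

\subsection{Behavior around a local minimizer}

Near a point of $\X$, the active potentials act as quadratic penalties with
weight of order $\delta^{-2}$. The next two results are versions, uniform in
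$\delta$, of classical estimates on penalty trajectories \cite{FM}. Fix
$\xh\in\X$, let $Z=Z(\xh)$, and define
\[
\|\db\|_\delta^2=\|\db\|^2+\delta^{-2}\|\Vb_Z\db\|^2,\qquad
\Omega_\delta=\{\xb\mid\|\xb-\xh\|_\delta\le R\}.
\]
The radius $R>0$ is chosen so that $\ddot\psi_s\ge\omega_s(0)/2$ and
$\omega_s\ge\omega_s(0)/2$ on $[0,R]$ for every $s$, and so that
$\|\rb_s(\xb)\|\ge c$ whenever $s\notin Z$ and $\|\xb-\xh\|\le R$. On
$\Omega_\delta$, we have $t_s\le\|\xb-\xh\|_\delta\le R$ for $s\in Z$, and
$t_s\ge c/\delta$ for $s\notin Z$. By \eqref{e:force},
\begin{equation}\label{e:Twell}
(\forall\xb\in\Omega_\delta)\qquad
T(\xb,\delta)\le C\big(\|\xb-\xh\|_\delta^2+\delta^2\big).
\end{equation}

\begin{proposition}\label{p:well}
Suppose that Assumptions~\ref{a:G} and~\ref{a:psi} hold and that $\delta$ is
small. Then $F_\delta$ has a unique minimizer $\xh_\delta$ on $\Omega_\delta$.
It is a strict local minimizer of $F_\delta$ on $\R^N$, and
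$\|\xh_\delta-\xh\|\le C\delta^2$. Moreover, for $\xb\in\Omega_\delta$, the
error $\db=\xb-\xh_\delta$ and the excess
$e_\delta(\xb)=F_\delta(\xb)-F_\delta(\xh_\delta)$ satisfy
\begin{gather}
c\|\db\|_\delta^2\le e_\delta(\xb)\le C\|\nabla F_\delta(\xb)\|^2,
\label{e:PL}\\
\|\db\|+\delta^{-2}\|\Vb_Z\db\|\le C\|\nabla F_\delta(\xb)\|,
\label{e:stiff}\\
(\forall\vb\in\R^N)\qquad
|\nabla F_\delta(\xb)^\top\vb|\le C\|\db\|_\delta\|\vb\|_\delta .
\label{e:dual}
\end{gather}
\end{proposition}

\begin{proof}
The function $\psi_s(\|\cdot\|)$ is of class $C^2$, and the eigenvalues of its
Hessian at a point of norm $t$ belong to $\{\ddot\psi_s(t),\omega_s(t)\}$. Let
$\xb$ and $\xb'$ be in the convex set $\Omega_\delta$, and let $\db=\xb-\xb'$.
Integration along the segment and \eqref{e:tails} give
\begin{equation}\label{e:hess}
\nabla F_\delta(\xb)-\nabla F_\delta(\xb')
=\nabla G(\xb)-\nabla G(\xb')+\delta^{-2}\Vb_Z^\top\Bb\Vb_Z\db+\Bb'\db,
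\end{equation}
where $\Bb$ is symmetric, $c\Ib\preceq\Bb\preceq C\Ib$, and
$\|\Bb'\|\le C\delta^2$. The scalar product of \eqref{e:hess} with $\db$ is at
least $c\|\db\|_\delta^2$. So $F_\delta$ is strongly convex on $\Omega_\delta$
for the norm $\|\cdot\|_\delta$, uniformly in $\delta$, and $\xh_\delta$ is well
defined.

By Lemma~\ref{l:flat}(i), $\nabla G(\xh)$ is in the range of $\Vb_Z^\top$.
Since $\|\nabla F_\delta(\xh)-\nabla G(\xh)\|\le C\delta^2$, we get
$|\nabla F_\delta(\xh)^\top\vb|\le C\delta\|\vb\|_\delta$ for every $\vb$.
Strong convexity then gives $\|\xh_\delta-\xh\|_\delta\le C\delta$. Hence
$\xh_\delta$ is interior to $\Omega_\delta$, so it is a critical point and a
strict local minimizer. It is regular by \eqref{e:Twell}, and its nearest point
in $\X$ is $\xh$. Proposition~\ref{p:dicho}(i) yields
$\|\xh_\delta-\xh\|\le C\delta^2$.

Now take $\xb'=\xh_\delta$. Strong convexity gives \eqref{e:PL} and
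$\|\db\|\le C\|\nabla F_\delta(\xb)\|$, and \eqref{e:hess} gives
\eqref{e:dual}. Multiplying \eqref{e:hess} by $\Vb_Z^\dagger\Vb_Z\db$, we
obtain
\[
c\,\delta^{-2}\|\Vb_Z\db\|^2
\le C\big(\|\nabla F_\delta(\xb)\|+\|\db\|\big)\|\Vb_Z\db\|,
\]
which completes the proof of \eqref{e:stiff}.
\end{proof}

\begin{lemma}\label{l:fine}
Under the same assumptions, let $\zb$ be a regular $\delta$-critical point
whose nearest point in $\X$ is $\xh$, and let
$\delta'\in[\delta/\sqrt{1+\delta^2},\delta]$. Then
$\zb\in\Omega_\delta\cap\Omega_{\delta'}$, $e_\delta(\zb)\le C\delta^4$, and
\begin{equation}\label{e:fine}
e_{\delta'}(\zb)\le e_\delta(\zb)+C\delta^6 .
\end{equation}
\end{lemma}

\begin{proof}
By Propositions~\ref{p:dicho}(i) and~\ref{p:well}, $\zb$ and $\xh_{\delta'}$
belong to a Euclidean ball $\mathcal B$ with center $\xh$ and radius
$C\delta^2$. For small $\delta$, this ball is included in
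$\Omega_\delta\cap\Omega_{\delta'}$, and \eqref{e:PL} gives
$e_\delta(\zb)\le C\delta^4$.

Let $\xb\in\mathcal B$ and $h\in[\delta',\delta]$. The derivative of
$\fb_s(\xb,h)$ with respect to $h$ has norm
$h^{-2}|\dot\psi_s(t_s)+t_s\ddot\psi_s(t_s)|$, where $t_s=\|\rb_s(\xb)\|/h$. By
\eqref{e:tails}, this norm is at most $C/\delta$ if $s\in Z$, because then
$t_s\le C\delta$, and at most $C\delta$ if $s\notin Z$. Since
$\delta-\delta'\le\delta^3/2$, the function $P=F_{\delta'}-F_\delta$ satisfies
\[
(\forall\xb\in\mathcal B)(\forall\vb\in\R^N)\qquad
|\nabla P(\xb)^\top\vb|\le C\delta^2\|\Vb_Z\vb\|+C\delta^4\|\vb\| .
\]
In particular, $\|\nabla F_{\delta'}(\zb)\|\le C\delta^2$. By \eqref{e:stiff},
the vector $\db=\zb-\xh_{\delta'}$ satisfies $\|\db\|\le C\delta^2$ and
$\|\Vb_Z\db\|\le C\delta^4$. Hence $P(\zb)-P(\xh_{\delta'})\le C\delta^6$. As
$F_\delta(\xh_{\delta'})\ge F_\delta(\xh_\delta)$, we conclude that
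\[
e_{\delta'}(\zb)=F_\delta(\zb)-F_\delta(\xh_{\delta'})
+P(\zb)-P(\xh_{\delta'})\le e_\delta(\zb)+C\delta^6 .\qedhere
\]
\end{proof}

\section{Proposed optimization method}\label{s:method}

\subsection{Majorize-Minimize subspace step}

Let $\mu\ge L$ and define
\[
\Ab_\delta(\xb)=\mu\Hb^\top\Hb+2\Vb_0^\top\Vb_0
+\delta^{-2}\sum_{s=1}^S\omega_s(t_s)\Vb_s^\top\Vb_s .
\]
The descent lemma for $\Phi$ and the concavity of $\psi_s(\sqrt\cdot)$ give the
half-quadratic majorant \cite{AIG,CJPT}:
\begin{equation}\label{e:maj}
(\forall\xb\in\R^N)(\forall\pb\in\R^N)\qquad
F_\delta(\xb+\pb)\le F_\delta(\xb)+\nabla F_\delta(\xb)^\top\pb
+\tfrac12\pb^\top\Ab_\delta(\xb)\pb .
\end{equation}
The matrix $\mu\Hb^\top\Hb+2\Vb_0^\top\Vb_0$ is the curvature of a tangent
majorant of $G$, so it dominates $\eta\Ib$. For a matrix $\Db$ of search
directions, the right-hand side of \eqref{e:maj} is minimized over the range of
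$\Db$ by
\[
\pb_\delta(\xb,\Db)
=-\Db\big(\Db^\top\Ab_\delta(\xb)\Db\big)^\dagger\Db^\top\nabla F_\delta(\xb).
\]
This vector $\pb$ satisfies
\begin{equation}\label{e:step}
\pb^\top\Ab_\delta(\xb)\pb=-\nabla F_\delta(\xb)^\top\pb,\qquad
F_\delta(\xb)-F_\delta(\xb+\pb)\ge\tfrac12\pb^\top\Ab_\delta(\xb)\pb
\ge\tfrac\eta2\|\pb\|^2 .
\end{equation}

\subsection{Update of the scale parameter}

Choose $\xb_0\in\R^N$, $\delta_0>0$, a target $\delta_\infty\in[0,\delta_0]$,
and a number $J\ge1$ of sub-iterations. For every $k\in\N$, let
$\gb_k=\nabla F_{\delta_k}(\xb_k)$ and proceed as follows.
\begin{itemize}
\item If $\|\gb_k\|>\delta_k^2$ or $\delta_k=\delta_\infty$, perform a
\emph{descent iteration}. Set $\delta_{k+1}=\delta_k$, choose a matrix $\Db_k$,
and compute
\begin{equation}\label{e:descent}
\xb_k^0=\xb_k,\qquad
\xb_k^j=\xb_k^{j-1}+\pb_{\delta_k}(\xb_k^{j-1},\Db_k)\quad(1\le j\le J),\qquad
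\xb_{k+1}=\xb_k^J .
\end{equation}
\item Otherwise, perform a \emph{cut}. Set $\xb_{k+1}=\xb_k$ and
\begin{equation}\label{e:cut}
\delta_{k+1}=
\begin{cases}
\max\big(\delta_\infty,\ \delta_k/\rho\big)
&\text{if }T(\xb_k,\delta_k)>\delta_k^{3/2}\quad\text{(\emph{coarse cut})},\\[1mm]
\max\big(\delta_\infty,\ \delta_k/\sqrt{1+\delta_k^2}\big)
&\text{otherwise}\quad\text{(\emph{fine cut})}.
\end{cases}
\end{equation}
\end{itemize}
A fine cut adds $1$ to $\delta_k^{-2}$, unless it reaches the target. The test
in \eqref{e:cut} only uses quantities already computed for the gradient.

Iteration \eqref{e:descent} is that of \cite{CJPT}, whose algorithm is
recovered when $\delta_0=\delta_\infty$. Reducing a smoothing parameter when
the gradient is small is a standard device \cite{CZ}. What is specific here is
the choice between two sizes of reduction. Coarse cuts will rule out saddle
points, and fine cuts will keep the length finite although the condition number
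of the majorant may grow like $\delta_k^{-2}$.

\section{Convergence result}\label{s:cv}

We keep the condition of \cite{CJPT} on the subspaces.

\begin{assumption}\label{a:dir}
There exist $\gamma_0>0$ and $\gamma_1>0$ such that, at every descent
iteration, the first column $\db_k^1$ of $\Db_k$ satisfies
$\gb_k^\top\db_k^1\le-\gamma_0\|\gb_k\|^2$ and
$\|\db_k^1\|\le\gamma_1\|\gb_k\|$.
\end{assumption}

The other columns are arbitrary. In particular, the memory gradient subspaces,
spanned by $-\gb_k$ and some previous displacements, are allowed.

Assumptions~\ref{a:G}--\ref{a:dir} are in force throughout this section. The
constants $c$ and $C$ may now also depend on $\delta_0$, $\mu$, $J$, $\gamma_0$
and $\gamma_1$. They never depend on $\xb_0$, on $\delta_\infty$, or otherwise
on the matrices $\Db_k$. We take $\overline\delta\le\delta_0$, and we set
\[
E_0=1+G(\xb_0)-\min G,\qquad
\overline\rho=\max\big(\rho,\sqrt{1+\delta_0^2}\big),\qquad
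\Delta_k=F_{\delta_k}(\xb_k)-F_{\delta_k}(\xb_{k+1}).
\]
Note that $1\le\delta_k/\delta_{k+1}\le\overline\rho$, and that $\Delta_k=0$ at
a cut.

\subsection{Preliminary results}

\begin{lemma}\label{l:desc}
At every descent iteration, $\Delta_k\ge c\,\delta_k^2\|\gb_k\|^2$ and
$\Delta_k\ge\frac{\eta}{2J}\|\xb_{k+1}-\xb_k\|^2$.
\end{lemma}

\begin{proof}
These are the estimates of \cite{CIM,CJPT}, with the dependence on $\delta_k$
made explicit. We may assume that $\gb_k\neq\zerob$. The first sub-iteration
decreases the majorant at least as much as a minimization along $\db_k^1$, and
the next ones do not increase $F_{\delta_k}$. Since
$\|\Ab_{\delta_k}(\xb_k)\|\le C\delta_k^{-2}$,
\[
\Delta_k\ge
\frac{(\gb_k^\top\db_k^1)^2}{2(\db_k^1)^\top\Ab_{\delta_k}(\xb_k)\db_k^1}
\ge c\,\delta_k^2\|\gb_k\|^2 .
\]
The second inequality is obtained by summing \eqref{e:step} over the $J$
sub-iterations and using the Cauchy-Schwarz inequality.
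\end{proof}

\begin{lemma}\label{l:lyap}
There is a constant $C_1$ such that
$\big(F_{\delta_k}(\xb_k)+C_1\delta_k^{2/3}\big)_{k\in\N}$ is nonincreasing,
and $\sum_k\Delta_k\le CE_0$. For every $h>0$, the number of indices $k$ such
that $\delta_k\ge h$ and $\delta_k>\delta_\infty$ is at most $Ch^{-6}E_0$. In
particular $\delta_k\to\delta_\infty$, and a positive target is reached after
finitely many iterations.
\end{lemma}

\begin{proof}
At a cut, $T(\xb_k,\delta_k)\le C\delta_k^{2/3}$. This follows from
Lemma~\ref{l:crit} if $\delta_k\le\overline\delta$, and from the boundedness of
$T$ otherwise. Let $\alpha=\delta_k/\delta_{k+1}\in[1,\overline\rho]$. The
concavity of $\psi_s(\sqrt\cdot)$ gives
$\psi_s(\alpha t)-\psi_s(t)\le\frac12(\alpha^2-1)t\dot\psi_s(t)$. Therefore
\[
F_{\delta_{k+1}}(\xb_k)-F_{\delta_k}(\xb_k)\le C(\alpha^2-1)\delta_k^{2/3}
\le C_1(1-\alpha^{-2/3})\delta_k^{2/3}
=C_1\big(\delta_k^{2/3}-\delta_{k+1}^{2/3}\big).
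\]
The sequence in the statement thus decreases by at least $\Delta_k$ at each
iteration. Since $G\le F_\delta\le G+S\lambda$, we get
$\sum_k\Delta_k\le CE_0$.

Among the indices to be counted, each descent iteration has
$\|\gb_k\|>\delta_k^2$, hence $\Delta_k\ge ch^6$ by Lemma~\ref{l:desc}. Each
cut which does not reach the target increases $\delta_k^{-2}$ by at least
$\min(1,(\rho^2-1)\delta_0^{-2})$. As we may assume that $h\le\delta_0$, the
bound follows.
\end{proof}

The next lemma shows that the iterates cannot keep returning to barrier points.

\begin{lemma}\label{l:escape}
There exists $\delta^*>0$, depending only on the criterion, $\delta_0$ and
$\rho$, with the following property. If $\delta_\infty\le\delta^*$, then a fine
cut occurs at some iteration $k^*\le CE_0$ such that
$\delta^*<\delta_{k^*}\le\overline\delta$.
\end{lemma}

\begin{proof}
We will take $\delta^*<\overline\delta/\overline\rho$. By Lemma~\ref{l:lyap},
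the sequence $(\delta_k)$ then takes a first value $h_0\le\overline\delta$, and
$h_0\ge\overline\delta/\overline\rho$. Let $h_j=h_0\rho^{-j}$. Suppose that,
from this moment on, the first $n$ cuts are coarse, and that
$h_n\ge\delta_\infty$. We are going to bound $n$.

For $j\in\{0,\dots,n-1\}$, cut number $j$ takes place at a barrier point
$\zb_j$ for the parameter $h_j$. Let $a_j\in\Lambda$ be given by
Proposition~\ref{p:dicho}(ii), and let $b_j=a_j-F_{h_j}(\zb_j)$. Thus
$ch_j\le b_j\le Ch_j^{2/3}$. Between two cuts the criterion does not increase,
so that, for $j\le n-2$,
\begin{equation}\label{e:rec}
a_{j+1}-b_{j+1}=F_{h_{j+1}}(\zb_{j+1})\le F_{h_{j+1}}(\zb_j)\le a_j-qb_j .
\end{equation}
For $\overline\delta$ small enough, $b_{j+1}$ is less than the distance between
any two distinct elements of $\Lambda$. Then \eqref{e:rec} implies that
$a_{j+1}\le a_j$. The set $\{0,\dots,n-1\}$ therefore splits into at most
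$\operatorname{card}\Lambda$ intervals on which $a_j$ is constant.

On such an interval $\{i,\dots,j\}$, \eqref{e:rec} gives $b_j\ge q^{j-i}b_i$.
Hence $cq^{j-i}h_i\le Ch_i^{2/3}\rho^{-2(j-i)/3}$, that is,
\[
(q\rho^{2/3})^{j-i}\le Ch_i^{-1/3}
\le C(\overline\rho/\overline\delta)^{1/3}\rho^{i/3}.
\]
By \eqref{e:rho}, $q\rho^{2/3}>1$. Taking logarithms, we find an integer
$C_2\ge2$, depending only on the criterion, $\delta_0$, $\rho$ and $q$, such
that $j+2\le C_2(i+1)$. An induction over the successive intervals gives
$n<\overline n:=C_2^{\operatorname{card}\Lambda}$.

Set $\delta^*=(\overline\delta/\overline\rho)\rho^{-\overline n}$, the number
$q$ being regarded as a fixed function of $\rho$ and $\kappa$. Assume that
$\delta_\infty\le\delta^*$, so that $h_{\overline n}\ge\delta_\infty$. By
Lemma~\ref{l:lyap}, another cut always occurs as long as the parameter exceeds
$\delta_\infty$. The first $\overline n$ cuts cannot all be coarse, so a fine
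cut occurs at an iteration $k^*$ with $\delta_{k^*}=h_j>\delta^*$ for some
$j<\overline n$. Lemma~\ref{l:lyap} with $h=\delta^*$ gives $k^*\le CE_0$.
\end{proof}

\begin{lemma}\label{l:trap}
Let $\xh\in\X$, let $\delta$ be small, and let
$\W_\delta=\{\xb\in\Omega_\delta\mid e_\delta(\xb)\le\delta^2\}$.
\begin{enumerate}
\item For every $\xb\in\W_\delta$ and every $\Db$,
$\xb+\pb_\delta(\xb,\Db)\in\W_\delta$.
\item Every $\delta$-critical point in $\W_\delta$ is regular, and its nearest
point in $\X$ is $\xh$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xb\in\W_\delta$. By Proposition~\ref{p:well},
$\|\xb-\xh_\delta\|_\delta\le C\delta$ and $\|\xb-\xh\|_\delta\le C\delta$.
With \eqref{e:Twell}, this proves (ii). Let $\pb=\pb_\delta(\xb,\Db)$. Since
$\omega_s(t_s)\ge\omega_s(0)/2$ for $s\in Z(\xh)$, \eqref{e:step} and
\eqref{e:dual} give
\[
c\|\pb\|_\delta^2\le\pb^\top\Ab_\delta(\xb)\pb
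=-\nabla F_\delta(\xb)^\top\pb\le C\delta\|\pb\|_\delta ,
\]
with constants independent of $\mu$. Thus
$\|\xb+\pb-\xh\|_\delta\le C\delta\le R$. As
$F_\delta(\xb+\pb)\le F_\delta(\xb)$, (i) follows.
\end{proof}

\subsection{Convergence theorem}

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:G}--\ref{a:dir} hold and that
$\rho>(1+1/\kappa)^{3/2}$. There exists $\delta^*>0$, depending only on the
criterion, $\delta_0$ and $\rho$, such that, for every
$\delta_\infty\in[0,\delta^*]$ and every $\xb_0\in\R^N$, algorithm
\eqref{e:descent}--\eqref{e:cut} has the following properties.
\begin{enumerate}
\item The sequence $(\xb_k)_{k\in\N}$ converges to a strict local minimizer
$\xt$ of $F_{\delta_\infty}$, and
\[
\sum_{k=0}^{+\infty}\|\xb_{k+1}-\xb_k\|\le CE_0 .
\]
\item There exists $k^*\le CE_0$ such that
\[
(\forall k>k^*)\qquad
\|\xb_k-\xt\|\le\frac{C}{k-k^*}\exp\big(-c\,\delta_\infty^2(k-k^*)\big).
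\]
\item There is a strict local minimizer $\xh$ of $F_0$ such that
$\|\xt-\xh\|\le C\delta_\infty^2$ and, for every $k\ge k^*$,
\[
\{s\mid\|\rb_s(\xb_k)\|\le\delta_k\}=Z(\xh),\qquad
|F_{\delta_k}(\xb_k)-F_0(\xh)|\le C\delta_k^2 .
\]
Moreover, $F_0(\xh)\le F_{\delta_k}(\xb_k)+C\delta_k^{2/3}$ for every $k\in\N$.
\end{enumerate}
The constants $c$ and $C$ do not depend on $\xb_0$ or $\delta_\infty$, and they
depend on the subspaces only through $\gamma_0$ and $\gamma_1$.
\end{theorem}

\begin{proof}
Let $\delta^*$ and $k^*$ be given by Lemma~\ref{l:escape}. By
Lemmas~\ref{l:desc} and~\ref{l:lyap} and the Cauchy-Schwarz inequality,
\begin{equation}\label{e:early}
\sum_{k<k^*}\|\xb_{k+1}-\xb_k\|
\le C\Big(k^*\sum_{k<k^*}\Delta_k\Big)^{1/2}\le CE_0 .
\end{equation}

\emph{Step 1: the iterates remain near one point of $\X$.}
The point $\xb_{k^*}$ is regular. Let $\xh$ be its nearest point in $\X$, and
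let $e_k=e_{\delta_k}(\xb_k)$ be the corresponding excess. We claim that, for
some constant $C_3$ and every $k\ge k^*$,
\begin{equation}\label{e:induct}
\xb_k\in\Omega_{\delta_k}\qquad\text{and}\qquad 0\le e_k\le C_3\delta_k^4 .
\end{equation}
Lemma~\ref{l:fine} provides $C_3$ such that \eqref{e:induct} holds just before
and just after any fine cut, with parameter at most $\overline\delta$, at a
point whose nearest point in $\X$ is $\xh$. This constant does not depend on
the earlier iterations, and we may assume that $C_3\overline\delta^2\le1$. In
particular, \eqref{e:induct} holds for $k=k^*$.

If \eqref{e:induct} holds at $k$, then $\xb_k\in\W_{\delta_k}$. If iteration
$k$ is a descent iteration, Lemma~\ref{l:trap}(i), applied $J$ times, shows
that $\xb_{k+1}\in\W_{\delta_k}$, and
\begin{equation}\label{e:edesc}
e_{k+1}=e_k-\Delta_k .
\end{equation}
If it is a cut, Lemma~\ref{l:trap}(ii) shows that the cut is fine and that
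Lemma~\ref{l:fine} applies, so that
\begin{equation}\label{e:ecut}
e_{k+1}\le e_k+C\delta_k^6 .
\end{equation}
In both cases \eqref{e:induct} holds at $k+1$, and the claim is proved. All the
cuts after $k^*$ are thus fine, and Proposition~\ref{p:well} gives
\begin{equation}\label{e:track}
(\forall k\ge k^*)\qquad\|\xb_k-\xh\|\le C\delta_k^2 .
\end{equation}

\emph{Step 2: iterations before the target is reached.}
For $n\in\N$, let $h=2^{-n}\delta_{k^*}$ and consider the finite interval of
integers
\[
\mathcal K_n=\{k\ge k^*\mid h/2<\delta_k\le h,\ \delta_k>\delta_\infty\}.
\]
Each cut in $\mathcal K_n$, except possibly the last one, adds $1$ to
$\delta_k^{-2}$. There are therefore at most $3h^{-2}+1$ of them. Summing
\eqref{e:edesc} and \eqref{e:ecut} over $\mathcal K_n$ and using
\eqref{e:induct}, we get
\[
\sum_{k\in\mathcal K_n}\Delta_k\le C_3h^4+(3h^{-2}+1)\,Ch^6\le Ch^4 .
\]
Every descent iteration in $\mathcal K_n$ has $\Delta_k\ge ch^6$. Hence
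$\operatorname{card}\mathcal K_n\le Ch^{-2}$, and
\[
\sum_{k\in\mathcal K_n}\|\xb_{k+1}-\xb_k\|
\le C\Big(\operatorname{card}\mathcal K_n
\sum_{k\in\mathcal K_n}\Delta_k\Big)^{1/2}\le Ch .
\]
Summing these geometric bounds over $n$ yields
\begin{equation}\label{e:middle}
\sum_{k\ge k^*,\ \delta_k>\delta_\infty}\|\xb_{k+1}-\xb_k\|\le C,
\qquad\text{and}\qquad
k-k^*\le C\delta_k^{-2}\quad\text{whenever }\delta_k>\delta_\infty .
\end{equation}
If $\delta_\infty=0$, all the iterations are now accounted for. Statements (i)
and (ii), with $\xt=\xh$, follow from \eqref{e:early}, \eqref{e:track},
\eqref{e:middle} and Lemma~\ref{l:flat}(i).

\emph{Step 3: iterations at a positive target.}
Let $\delta_\infty>0$ and $\xt=\xh_{\delta_\infty}$. By
Proposition~\ref{p:well}, $\xt$ is a strict local minimizer of
$F_{\delta_\infty}$ and $\|\xt-\xh\|\le C\delta_\infty^2$. Let $k_\infty$ be
the first index at which the target is reached. By \eqref{e:middle},
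$k_\infty-k^*\le C\delta_\infty^{-2}$.

For $k\ge k_\infty$, Lemma~\ref{l:desc} and \eqref{e:PL} give
$e_k-e_{k+1}=\Delta_k\ge c\,\delta_\infty^2e_k$. If $e_k=0$, the sequence is
stationary from then on. Otherwise,
\[
\|\xb_{k+1}-\xb_k\|\le C\sqrt{\Delta_k}
\le\frac{C\Delta_k}{\delta_\infty\sqrt{e_k}}
\le\frac{2C}{\delta_\infty}\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).
\]
By \eqref{e:induct}, the length of the sequence after $k_\infty$ is at most
$C\delta_\infty$. Furthermore, \eqref{e:PL} and the bound on $k_\infty-k^*$
give
\[
(\forall k\ge k_\infty)\qquad
\|\xb_k-\xt\|\le C\sqrt{e_k}
\le C\delta_\infty^2\exp\big(-c\,\delta_\infty^2(k-k^*)\big).
\]
With \eqref{e:early} and \eqref{e:middle}, this proves (i). Since
$u\mapsto u\exp(-cu/2)$ is bounded on $[0,+\infty)$, it also proves (ii) for
$k\ge k_\infty$, with $c$ halved. For $k^*<k<k_\infty$, \eqref{e:track} and
\eqref{e:middle} give $\|\xb_k-\xt\|\le C\delta_k^2\le C/(k-k^*)$, while the
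exponential factor in (ii) is bounded from below. This completes the proof of
(ii).

\emph{Step 4: proof of (iii).}
Let $k\ge k^*$. By \eqref{e:track}, $\|\rb_s(\xb_k)\|\le C\delta_k^2\le\delta_k$
for $s\in Z(\xh)$, and $\|\rb_s(\xb_k)\|\ge c>\delta_k$ for $s\notin Z(\xh)$,
provided that $\overline\delta$ has been taken small enough. This identifies
$Z(\xh)$. Together with \eqref{e:tails} and \eqref{e:track}, it gives
$|F_{\delta_k}(\xb_k)-F_0(\xh)|\le C\delta_k^2$. Finally, for any $k\in\N$ and
$j=\max(k,k^*)$, Lemma~\ref{l:lyap} yields
\[
F_0(\xh)\le F_{\delta_j}(\xb_j)+C\delta_j^2
\le F_{\delta_k}(\xb_k)+C\delta_k^{2/3}.\qedhere
\]
\end{proof}

\begin{remark}
\begin{enumerate}
\item By Lemma~\ref{l:lyap}, any positive target is reached in finite time. If
$\delta_\infty>\delta^*$, the theorem of \cite{CJPT} therefore still applies to
the tail of the sequence, under its own hypotheses.
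\item Local minimizers of $F_0$ are numerous, since each nonempty
$\mathcal L_I$ provides one. The last inequality in Theorem~\ref{t:main}(iii)
restricts which of them can be selected. Let $\beta>0$ be the gap between the
two smallest values of $F_0$ on $\X$, with $\beta=+\infty$ if there is only one
value. We have $\inf F_\delta\le\inf F_0=\min_{\X}F_0$. So, if a single iterate
satisfies $F_{\delta_k}(\xb_k)+C\delta_k^{2/3}<\inf F_{\delta_k}+\beta$, then
$\xh$ is a global minimizer of $F_0$.
\end{enumerate}
\end{remark}

\section{Illustrative examples}\label{s:ex}

The first two examples use the Geman-McClure potential with $N=1$. They show
that neither the variation of $\delta$ nor the smallness of the target can be
dropped from Theorem~\ref{t:main}.

\subsection{Fixed scale parameter}

Let $G(x)=\frac12(x-1)^2$, $S=1$ and $r_1(x)=x$, so that $\X=\{0,1\}$. By
Proposition~\ref{p:well}, for every small $\delta$, $F_\delta$ has two strict
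local minimizers. Being analytic, it has a strict local maximizer between them.
This maximizer is a fixed point of \eqref{e:descent}. When
$\delta_0=\delta_\infty$, the critical point in the theorem of \cite{CJPT} may
thus fail to be a local minimizer, however small $\delta$ is.

\subsection{Large target}

Let $G(x)=x^2$, $\lambda=27$, $S=2$, $r_1(x)=x-1$ and $r_2(x)=x+1$. By
symmetry, $0$ is a critical point of every $F_\delta$. The sequence started at
$0$ is therefore constant, whatever the rule used for $\delta_k$. For
$\delta=1$, the second derivative of $F_\delta$ at $0$ equals
$2-8\lambda/27=-6$. With $\delta_\infty=1$, the limit is a strict local
maximizer.

\subsection{Exact rate in the $\ell_0$ case}

In the general setting, let $\delta_\infty=0$ and suppose that
$\nabla G(\xh)\neq\zerob$. At the cuts, $\gb_k\to\zerob$ and $\fb_s\to\zerob$
for $s\notin Z(\xh)$. Hence $\sum_{s\in Z(\xh)}\|\fb_s\|$ is eventually bounded
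from below along the cuts. As $\|\fb_s\|\le C\delta_k^{-2}\|\xb_k-\xh\|$ for
$s\in Z(\xh)$, so is $\delta_k^{-2}\|\xb_k-\xh\|$. All the cuts after $k^*$ are
fine, so that $\delta_k^{-2}\le\delta_{k^*}^{-2}+k-k^*$. Consequently,
$\limsup_k k\|\xb_k-\xh\|>0$, and the order $1/k$ in
Theorem~\ref{t:main}(ii) is exact for this algorithm.

\section{Conclusion}

For a strongly convex term $G$ and a small enough target, a two-speed decrease
of the scale parameter makes the MM subspace algorithm converge, with finite
length, to a strict local minimizer from every initial point. The result holds
for all gradient-related subspaces, does not use the Kurdyka-\L{}ojasiewicz
inequality, and extends to the $\ell_0$ criterion with uniform constants. The
threshold $\delta^*$ given by the proof depends on the number and the
separation of the points of $\X$ and of the levels in $\Lambda$, and it may be
extremely small. Realistic bounds on this threshold, a numerical assessment of
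the rule, and the treatment of nonconvex data terms are left open.

\end{document}
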